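# A Łojasiewicz Inequality for Local Volumes and the Length of Random Direct Search under Arbitrary Step-Size Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct search methods used in range-based independent component analysis (ICA) accept any improving trial point, and their convergence theory concerns subsequences. This paper asks when the whole sequence converges. Let the objective be semialgebraic or globally subanalytic on a bounded search space, and possibly discontinuous. Let the $k$th trial point have a roughly uniform density within a radius $r_k\le1$ of the current iterate. We prove that the expected length of the path is at most $C(1+\mathbb E\sum_k r_k^*/k)$, where $(r_k^*)$ is the decreasing rearrangement of the radii, *whatever adaptive rule selects them*. For prescribed nonincreasing radii, $\sum_k r_k/k<\infty$ is necessary and sufficient for finite length on all such objectives. The main tool is a Łojasiewicz inequality for the volume of sublevel sets, uniform over all locations and scales. As an application, a spherical mesh adaptive direct search with uniformly random polls of growing size converges almost surely to a Clarke stationary point of the range-based contrast. If the ranges are exact, the convex hull of the source support is a box, and the polls grow fast enough, the limit is a separating matrix.

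**Keywords:** direct search, finite length, Łojasiewicz inequality, o-minimal structure, range-based contrast, source separation

## 1 Introduction

Bounded sources can be separated from their linear mixtures by minimizing a contrast built from the ranges of the outputs (Pham, 2000; Vrins et al., 2007). For independent sources, this contrast has no mixing local minima (Pham and Vrins, 2006), but it is nonsmooth. Selvan et al. (2013) therefore extended the mesh adaptive direct search (MADS) of Audet and Dennis (2006) to spheres, under the name SMADS. Their analysis deals with limits of subsequences. In their Remark 1, they report that the whole sequence converged in every experiment, and they leave this without proof.

For gradient methods, such behavior is explained by the Łojasiewicz inequality (Kurdyka, 1998; Absil et al., 2005; Attouch et al., 2013). That theory requires each step to produce a sufficient decrease, and it requires the step length to be tied to a gradient or subgradient. It extends to derivative-free methods for smooth functions (Khanh et al., 2023). A direct search with simple decrease meets neither requirement. It may take a long step for an arbitrarily small gain, and its step size comes from a rule that never sees a gradient.

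Work on nonsmooth direct search has accordingly concentrated on accumulation points. Glasmachers (2020) obtains a critical accumulation point for the (1+1) evolution strategy, measuring progress by the volume of sublevel sets. Audet et al. (2024) and Greenstein and Hallak (2026) add exploration steps that give optimality properties to accumulation points. The former also show that dense directions can fail when there are several such points. Huang and Zhang (2026) study when random polls are too poor to ensure convergence to a solution. These results do not bound the length of the path, and each is tied to a particular algorithmic scheme.

In this paper, we show that randomness of the trial points can replace both requirements of the Łojasiewicz theory. Suppose that the objective is definable in a polynomially bounded o-minimal structure, on a bounded search space. Suppose also that each trial point is roughly uniform at some radius $r_k\le 1$, in the sense of Definition 1. Then

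$$\mathbb E\sum_k\|x_{k+1}-x_k\|\le C\Big(1+\mathbb E\sum_k\frac{r_k^*}{k}\Big). \tag{1}$$

The radii may depend on the past in any way, even adversarially, and $C$ does not depend on the rule. Rounding to a mesh adds the sum of the mesh sizes to the right-hand side. Thus radii as large as $(\log k)^{-1-\varepsilon}$ already force finite length, whereas the radii $1/\log k$ do not. Prescribed schedules, success-based updates, growing polls and Gaussian trials are all handled by (1).

The proof has two main ingredients.

- Theorem 4 states that a fixed *fraction* of the improving points near an iterate improve it sufficiently, however rare those points are, provided that the neighborhood is enlarged by a constant factor.
- Lemma 5 removes the enlargement. It shows that a path cannot consist mainly of jumps from thin parts of a sublevel set to much thicker ones.

Our results give no convergence rate. They also do not cover the lower triangular poll directions of Selvan et al. (2013), which have no density. The observation in their Remark 1 is proved here for a version of SMADS with uniform polls.

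The paper is organized as follows. Section 2 fixes the notation, and Section 3 describes the class of algorithms. Section 4 proves (1) and its sharpness. Section 5 treats a practical SMADS, which Section 6 applies to the range-based contrast. Section 7 concludes.

## 2 Notation and Definitions

Unless stated otherwise, $\|\cdot\|$ is the maximum norm. The closed cube of center $z$ and radius $r$ is $Q(z,r)$. We write $a\asymp_b a'$ if $a=ta'$ for some $t\in[1/b,b]$. The positive constants $c$ and $C$ may change from line to line.

"Definable" refers to a fixed polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. We use the following standard facts (van den Dries and Miller, 1996):

- cell decomposition and definable choice;
- uniform bounds, in a definable family, on the number of components of a set and of monotone pieces of a function of one variable;
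- every positive definable function is asymptotic to some $at^\lambda$ as $t\downarrow0$.

We also use the preparation theorem of van den Dries and Speissegger (2002), which takes the following form after a cell decomposition.

**Preparation theorem.** *Let finitely many definable functions $g(w,t)$ be given, with $t\in\mathbb R$. There are finitely many definable functions $\zeta_j(w)$, $a_i(w)$ and a finite definable partition of the $w$-space with the following property. Over each piece, the $\zeta_j$ are in a fixed order. On each of their graphs, and on each band that these graphs delimit, each $g$ satisfies*

$$g(w,t)\asymp_2 a_i(w)\,|t-\zeta_j(w)|^\lambda \tag{2}$$

*for some fixed $i,j,\lambda$. On graphs, the last factor is absent.*

A *search space* is a set $\mathcal M\subset[-1,1]^N$ with a definable bijection $\psi$ from a bounded subset of $\mathbb R^d$ onto $\mathcal M$. It carries the measure $\mu(E)=\operatorname{vol}\psi^{-1}(E)$. Up to scaling, any bounded definable subset of $\mathbb R^d$ is a search space. So is a product of spheres, parametrized by the faces of the circumscribed cubes. In that case $\mu$ is comparable to the surface measure.

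The objective $f:\mathcal M\to\mathbb R\cup\{+\infty\}$ is *tame* if some strictly increasing transformation makes it definable. No continuity is required. Our algorithms only compare values, so in Section 4 we assume that $f$ is definable with values in $[-1,1]$. The *local volume* is

$$V(z,r,u):=\mu\big(Q(z,r)\cap\{f<u\}\big),\qquad z\in\mathbb R^N.$$

## 3 Random Direct Search with an Arbitrary Step-Size Rule

**Algorithm 1: Random direct search**

1. Input: $x_1\in\mathcal M$.
2. For $k=1,2,\dots$:
   - Choose a radius $r_k\in[0,1]$ and a sampling law, using the past in any way.
   - Draw a trial point $y_k\in Q(x_k,r_k)$.
   - If $y_k\in\mathcal M$ and $f(y_k)<f(x_k)$, set $x_{k+1}:=y_k$ and call the trial a *success*. Otherwise set $x_{k+1}:=x_k$.

The value $r_k=0$ means that no trial is made. Let $\mathcal F_k$ be the information available just before $y_k$ is drawn. It includes $r_k$ and any auxiliary randomness used so far.

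**Definition 1 (admissible trials).** The trials are *admissible* if there are a constant $B\ge1$, $\mathcal F_k$-measurable functions $q_k$ on $\mathcal M$, and $\mathcal F_k$-measurable numbers $h_k\ge0$ such that the following holds whenever $r_k>0$. First,

$$B^{-1}r_k^{-d}\,\mathbf 1_{Q(x_k,r_k/B)}\le q_k\le B\,r_k^{-d}\,\mathbf 1_{Q(x_k,r_k)}. \tag{3}$$

Second, for every definable family of sets $E\subset\mathcal M$, there is a deterministic constant $C$ with

$$\Big|\Pr(y_k\in E\mid\mathcal F_k)-\int_Eq_k\,d\mu\Big|\le C\,h_k/r_k. \tag{4}$$

If $h_k=0$, then $q_k$ is the density of the trial point on $\mathcal M$. Uniform sampling in a cube, a ball, or an adaptively chosen ellipsoid of bounded eccentricity is admissible. In Section 5, $h_k$ will be a mesh size. We put $h_k=0$ when $r_k=0$.

Let $\nu(\rho):=\#\{k:r_k>\rho\}$ and

$$H:=\int_0^1\log(1+\nu(\rho))\,d\rho=\sum_{k\ge1}r_k^*\log(1+1/k).$$

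Then $H$ is comparable to $\sum_kr_k^*/k$. Since $\nu(\rho)\le\rho^{-p}\sum_kr_k^p$, we have

$$H\le p+\log\Big(1+\sum_kr_k^p\Big)\qquad\text{for every }p>0. \tag{5}$$

## 4 Convergence Analysis

### 4.1 Volumes of Definable Families

Volumes of definable sets are not definable functions of the parameters, since they may involve logarithms (Comte et al., 2000). The first lemma shows that definable functions nevertheless control them. The piecewise affine construction in its proof is borrowed from the theory of Lipschitz triviality (Valette, 2005).

**Lemma 1.** *Let $A_p\subset\mathcal M$ be a definable family. There are finitely many definable functions $g_j(p)$ with the following property. For every $b$ there is $b'$ such that, if $g_j(p)\asymp_b g_j(p')$ for all $j$, then $\mu(A_p)\asymp_{b'}\mu(A_{p'})$.*

*Proof.* We prove a stronger statement by induction on $d$. Given finitely many definable functions $\varphi(p,y)$, $y\in\mathbb R^d$, the $g_j$ can be chosen so that the hypothesis yields a definable bijection $\Phi$ of $\mathbb R^d$ with

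$$\operatorname{vol}\Phi(E)\ge\operatorname{vol}(E)/b',\qquad \varphi(p',\Phi(y))\asymp_{b'}\varphi(p,y)$$

for all Borel sets $E$, all $y$ and all $\varphi$. The lemma follows by taking for $\varphi$ the indicator of $\psi^{-1}(A_p)$ and using symmetry.

For $d=0$, take the $\varphi$ themselves. For $d>0$, write $y=(\bar y,t)$ and prepare the functions $\varphi$ in the variable $t$. Apply the induction hypothesis to the $a_i$, the differences $\zeta_i-\zeta_j$, and the indicators of the pieces. This gives the $g_j$ and a bijection $\bar\Phi$. The points $w=(p,\bar y)$ and $w'=(p',\bar\Phi(\bar y))$ lie in the same piece.

Let $L_{\bar y}$ be the increasing piecewise affine bijection of $\mathbb R$ that sends each $\zeta_j(w)$ to $\zeta_j(w')$ and has slope 1 on the unbounded bands. Its slopes are bounded above and below in terms of $b$. Hence $|L_{\bar y}(t)-\zeta_j(w')|$ is comparable to $|t-\zeta_j(w)|$. Put $\Phi(\bar y,t):=(\bar\Phi(\bar y),L_{\bar y}(t))$. The comparison of the $\varphi$ follows from (2), and the volume bound follows from Fubini's theorem. ∎

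**Lemma 2.** *Let $g(p,t)$ be a definable function, or let $g(p,t)=\mu(A_{p,t})$ for a definable family.*

*(i) If $t\in\mathbb R$, there are constants $K,C$ and a definable family of sets $Z_p\subset\mathbb R$, each with at most $K$ points, such that $g(p,t)\asymp_Cg(p,t')$ whenever $2|t-t'|<\operatorname{dist}(t,Z_p)$.*

*(ii) If $t\in[-1,1]^N$, there is $K$ such that for every $\varepsilon>0$ there is $b$ with the following property. For each $p$, the cube is the union of a set of volume at most $\varepsilon$ and of $K$ classes, and $g(p,t)\asymp_bg(p,t')$ whenever $t,t'$ are in the same class.*

*Proof.* By Lemma 1, it suffices to treat finitely many definable functions. For (i), take $Z_p=\{\zeta_j(p)\}_j$ in (2).

For (ii), use induction on $N$, the case $N=0$ being trivial. Prepare in $t_N$ and discard the points with $|t_N-\zeta_j|<\varepsilon'$ for some $j$. At the remaining points, $|t_N-\zeta_j|\asymp_{1+2/\varepsilon'}1+|\zeta_j|$. On each band, $g$ is therefore comparable to $a_i(1+|\zeta_j|)^\lambda$, which does not involve $t_N$. Apply the induction hypothesis to these functions and intersect the resulting classes with the bands. The number of classes does not depend on $\varepsilon'$. ∎

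**Lemma 3.** *(i) Let $E$ range over a definable family of subsets of $\mathbb R^d$, and let $0<h\le r$. In any cube of radius $r$, the points within distance $h$ of both $E$ and its complement have volume at most $Chr^{d-1}$.*

*(ii) For every $u^*$, there are $C,\gamma>0$ such that $\mu\{0<|f-u^*|\le s\}\le Cs^\gamma$ for all $s>0$.*

*Proof.* (i) Intersect $E$ with the doubled cube, and thicken it by $h$ along one coordinate at a time. At each stage, every line in that direction meets the set in a bounded number of intervals. Each stage thus adds a volume of at most $Chr^{d-1}$. Do the same for the complement.

(ii) The sets $\psi^{-1}\{0<|f-u^*|\le s\}$ decrease to the empty set as $s\downarrow0$, so their volumes tend to zero. Their inradius is then a definable function of $s$ that tends to zero, and it is $O(s^\gamma)$ for some $\gamma>0$. By (i), the volume is at most a constant times the inradius. ∎

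### 4.2 A Łojasiewicz Inequality for Local Volumes

**Theorem 4.** *There are a finite set $\mathcal C\subset[-1,1]$ containing $\pm1$ and constants $c_0,\gamma\in(0,1)$ with the following property. Put $\delta(u):=\operatorname{dist}(u,\mathcal C)$. For all $z\in[-1,1]^N$, $0<r\le1$ and $u\in[-1,1]$,*

$$V\Big(z,\,3r,\,u-c_0\min\{\delta(u),\,r\,\delta(u)^{1-\gamma}\}\Big)\ \ge\ c_0\,V(z,r,u). \tag{6}$$

When $\mathcal M$ is open in $\mathbb R^d$ and $f$ has a nonzero gradient at $z$, taking $u=f(z)$ and letting $r\to0$ gives the classical inequality $\|\nabla f(z)\|\ge c\,\delta(f(z))^{1-\gamma}$. The point of (6) is that it holds at every scale, however small $V(z,r,u)/r^d$ may be. Step 2 below adapts the idea of Kurdyka (1998) of following a definable curve of worst cases.

*Proof.* Apply Lemma 2(i) to the measure of $Q\cap\{f<u\}$, with the cube $Q$ as parameter and $u$ as variable. This gives sets $Z_Q$ with at most $K$ points. Define the definable function

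$$\eta(u,z,r):=\sup\big\{\min(1,\operatorname{dist}(u,Z_Q)):\ Q(z,r)\subset Q\subset Q(z,3r)\big\}.$$

If $\eta>0$, choose such a $Q$ with $\operatorname{dist}(u,Z_Q)>\eta/2$. Lemma 2(i) then gives $V(z,3r,u-\eta/4)\ge V(z,r,u)/C$. It therefore suffices to prove that

$$\eta(u,z,r)\ge c\min\{\delta(u),\,r\,\delta(u)^{1-\gamma}\}. \tag{7}$$

We use the following observation twice. Suppose that on an interval $J\subset[-1,1]$, the functions $z(u)$ and $r(u)$ stay within $r(u_0)/4$ of their values at some $u_0\in J$. Then the single cube $Q=Q(z(u_0),2r(u_0))$ is allowed in the definition of $\eta(u,z(u),r(u))$ for every $u\in J$. Since $Z_Q$ has at most $K$ points,

$$\eta(u,z(u),r(u))\ge\frac{|J|}{2K+2}\quad\text{for some }u\in J. \tag{8}$$

*Step 1: the function $\kappa_0(u):=\inf_{z,r}\eta(u,z,r)/r$ has finitely many zeros.* Otherwise it vanishes on an interval. For $u$ in that interval and $0<\varepsilon<1$, choose definably $z(u,\varepsilon)$ and $r(u,\varepsilon)$ with $\eta<\varepsilon r$.

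By Lemma 2(i), for each $\varepsilon$ there is a subinterval of length at least $c$ on which $r_0\le r\le Cr_0$, for some $r_0\in(0,1]$. The functions $z$ and $r$ are bounded and have boundedly many monotone pieces. Their total variation in $u$ is thus bounded independently of $\varepsilon$. Hence there is a further subinterval $J$, with $|J|\ge cr_0$, on which they vary by at most $r_0/4$. Now (8) gives $cr_0\le C\varepsilon r_0$, which is false for small $\varepsilon$.

Let $\mathcal C$ consist of $\pm1$ and of the zeros and discontinuities of $\kappa_0$. Then (7) holds outside any neighborhood of $\mathcal C$.

*Step 2: behavior near $u^*\in\mathcal C$.* Fix one side of $u^*$ and write $u=u^*\pm t$, so that $\delta(u)=t$ for small $t>0$. Put $\beta:=1/(8K+8)$ and

$$\kappa(t):=\inf\{\eta(u,z,r)/r:\ \eta(u,z,r)\le\beta t\}\in(0,\infty].$$

If $\kappa(t)\ge t^{1-\gamma}$ for some $\gamma\in(0,1)$ and all small $t$, then (7) holds on this side of $u^*$. Otherwise polynomial boundedness gives $\kappa(t)=O(t)$. We can then choose a constant $A$ and definable functions $z(t),r(t)$ along which

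$$\eta\le\min\{\beta t,\ A\,t\,r(t)\}. \tag{9}$$

A bounded definable function $g$ satisfies $tg'(t)\to0$. Indeed, this quantity has a limit, and a nonzero limit would make $g$ unbounded. Let

$$J:=[t-l,t],\qquad l:=\min\{t/2,\ (4K+4)A\,t\,r(t)\}.$$

On $J$, the functions $z$ and $r$ vary by $o(l/t)=o(r(t))$. For small $t$, (8) therefore yields a point of $J$ at which $\eta\ge2\min\{\beta t,At\,r(t)\}$. By (9), however, $\eta\le\frac54\min\{\beta t,At\,r(t)\}$ throughout $J$. This is a contradiction.

Taking the smallest of the finitely many exponents $\gamma$ completes the proof. ∎

### 4.3 Jumps Toward Larger Volumes

Theorem 4 compares two different cubes. It says nothing about a trial whose improving points are concentrated near the boundary of the sampled region. A success of that kind moves the iterate to a place where the local volume is much larger. We now show that such moves cannot make up most of a path.

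Fix $\sigma\in(0,1)$. Let $P\subset[-1,1]$ be an interval and $\kappa>0$ a number such that

$$V(z,3r,u')\ge c_0V(z,r,u)\quad\text{if }z\in[-1,1]^N,\ 0<r\le1,\ u,u'\in P,\ u-u'\le\kappa r. \tag{10}$$

Given $M,\Lambda\ge1$, a *slow curve* is a map $t\mapsto(x(t),u(t))\in[-1,1]^N\times P$ on $[0,T]$ such that $x$ is 1-Lipschitz and $u$ is nonincreasing and $(\kappa/M)$-Lipschitz. Write $V_t(r):=V(x(t),r,u(t))$. An interval $I=[t,t+r]\subset[0,T]$ with $0<r\le1$ is an *ascent* if

$$V_{t+r}(r/M)>\Lambda\,V_t(\sigma r).$$

Two intervals *overlap* if they share an interior point.

**Lemma 5.** *There are an integer $M$ and constants $\Lambda,C_1$, depending only on $f$, $\mathcal M$ and $\sigma$, with the following property. For every slow curve and every finite family of nonoverlapping ascents,*

$$T\le C_1(F+R),$$

*where $F$ is the length of the part of $[0,T]$ not covered by the family, and $R$ is the largest length of a member.*

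*Proof.* From now on, "ascent" means a member of the family. Put $\theta:=\sigma/9$. For an ascent $I=[t,t+r]$, let $I^-:=[t-\theta r,t]$. We say that $I'$ *precedes* $I$ if $I'$ overlaps $I^-$. In that case the right endpoint of $I'$ lies in $I^-$. By (10), if $Q(z,\rho)\subset Q(x(t),3\theta r)$, $u\in P$ and $u-u(t)\le\kappa\theta r$, then

$$V(z,\rho,u)\le V_t(\sigma r)/c_0<V_{t+r}(r/M)/(c_0\Lambda). \tag{11}$$

*Step 1: if $\Lambda$ is large, no point of $[0,T]$ lies in more than $K_1$ of the intervals $I^-$, where $K_1$ does not depend on $M$ or $\Lambda$.*

Let $t'\in I^-$. Monotonicity gives $V_{t'}(3r)\ge V_{t+r}(r/M)$, so (11) yields

$$V_{t'}(3r)>c_0\Lambda\, V_{t'}(\theta r).$$

Apply Lemma 2(i) to $V$ with the radius as variable, and let $Z$ be the set associated with $(x(t'),u(t'))$. If $Z$ missed $[\theta r/2,6r]$, a bounded number of applications of that lemma would give $V_{t'}(3r)\le CV_{t'}(\theta r)$. For large $\Lambda$, we therefore have $r\in[\zeta/6,2\zeta/\theta]$ for some $\zeta\in Z$.

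For a given $\zeta$, the ascents in question are nonoverlapping subintervals of $[t',t'+4\zeta/\theta]$, each of length at least $\zeta/6$. There are at most $24/\theta$ of them, and $Z$ has boundedly many points.

*Step 2: there is an integer $n_0$ with the following property. For every $W\ge1$, if $M$ and then $\Lambda$ are large enough, there are no ascents $I_1,\dots,I_{n_0}$, each preceding the next, that lie in an interval of length $W\rho$, where $\rho:=\min_i|I_i|$.*

Suppose that such ascents exist, and let $M\ge2W/\theta$. Let $e_i$ be the right endpoint of $I_i$, and put $v_i:=V_{e_i}(|I_i|/M)>0$. Let $u_0$ be the level at the left endpoint of $I_1$. For $i<n_0$ and $z\in Q_i:=Q(x(e_i),\theta\rho/2)$, we claim that

$$v_i\le V(z,\theta\rho,u_0)<v_{i+1}/(c_0\Lambda). \tag{12}$$

The first inequality follows from monotonicity, because $|I_i|/M\le\theta\rho/2$. The second is (11) for $I_{i+1}$. It applies because $e_i\in I_{i+1}^-$ and the level varies by at most $\kappa W\rho/M\le\kappa\theta\rho$.

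The cubes $Q_i$ lie in a common cube of radius $2W\rho$, and each occupies a fraction $(\theta/4W)^N$ of it. Rescale that cube and apply Lemma 2(ii) to $z\mapsto V(z,\theta\rho,u_0)$, with an exceptional set smaller than this fraction. Each $Q_i$ then meets one of the $K$ classes. If $c_0\Lambda>b$, then by (12) no class meets two of the $Q_i$. Hence $n_0-1\le K$. Since $K$ does not depend on $W$, we can take $n_0:=K+2$.

*Step 3: induction on the overlap.* For an interval $J\subset[0,T]$, let $F(J)$ be its uncovered length. Let $R(J)$ be the largest length of an ascent that overlaps $J$, or zero if there is none. We prove the following for $k=0,\dots,K_1$: if no point of $J$ lies in more than $k$ of the intervals $I^-$ with $I\subset J$, then

$$|J|\le\Gamma_k\,(F(J)+R(J)). \tag{13}$$

The constants $\Gamma_k\ge2$ will depend only on $k$, $n_0$ and $\theta$. For $k=0$, no ascent is contained in $J$, and $\Gamma_0=2$ works.

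Let $k\ge1$, and put

$$\beta:=\theta/(2\Gamma_{k-1}),\qquad W_k:=2(9/\beta)^{n_0}.$$

If $I$ and $I^-$ are contained in $J$, then $I^-$ satisfies the hypothesis with $k-1$. By (13), either $F(I^-)\ge\beta|I|$, or $I$ is preceded by an ascent of length at least $\beta|I|$.

Starting from an ascent $I_0\subset J$, we construct $I_1,I_2,\dots$ backward in time. Let $S_i$ be the interval from the left endpoint of $I_i^-$ to the right endpoint of $I_0$. Stop at the first $i$ for which one of the following holds, checked in this order:

- (a) $S_i\not\subset J$;
- (b) $F(I_i^-)\ge\beta|I_i|$;
- (c) $I_i$ is preceded by an ascent $I'$ with $|I'|\ge4|S_i|$.

If none holds, choose $I_{i+1}$ preceding $I_i$ with $\beta|I_i|\le|I_{i+1}|<4|S_i|$. By induction,

$$|I_i|\ge\beta^i|I_0|,\qquad |S_i|\le2\cdot9^i|I_0|.$$

Step 2 with $W\ge W_k$ shows that the construction stops at some $i<n_0$. We bound the total length of the ascents $I_0$ that lead to each case.

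- In case (a), $I_0$ lies within $2\cdot9^{n_0}R(J)$ of the left endpoint of $J$. This number bounds the total length.
- In case (b), $I_0\subset S_i\subset J$ and $|S_i|\le W_kF(S_i)$. A finite union of intervals has a subcover of multiplicity at most two. The total length is thus at most $2W_kF(J)$.
- In case (c), $I_0$ lies in the interval of length $|I'|/4$ that follows $I'$, and $I'$ overlaps $J$. The total length is at most $(|J|+2R(J))/4$.

The rest of $J$ has length at most $F(J)+2R(J)$. Adding these bounds and absorbing $|J|/4$ proves (13).

Finally, choose $M$ and $\Lambda$ according to Steps 1 and 2 with $W=\max_{k\le K_1}W_k$. Apply (13) to $J=[0,T]$ with $k=K_1$. ∎

### 4.4 The Length Inequality

We can now prove the main result.

**Theorem 6.** *Let $f$ be tame on a search space, and let the trials of Algorithm 1 be admissible. Then*

$$\mathbb E\sum_{k\ \mathrm{successful}}r_k\ \le\ C\Big(1+\mathbb E H+\mathbb E\sum_kh_k\Big). \tag{14}$$

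*The constant depends only on $f$, $\mathcal M$ and the constants in Definition 1. It does not depend on $x_1$ or on the rule that chooses the radii.*

Since $\|x_{k+1}-x_k\|\le r_k$, this contains (1).

*Proof.* By monotone convergence, we may assume that $r_k=0$ beyond a fixed horizon. Write $u_k:=f(x_k)$. Decrease $\gamma$ if necessary, so that Lemma 3(ii) holds with this exponent at every point of $\mathcal C$. At most $|\mathcal C|$ successes start from a level in $\mathcal C$, and we disregard them.

*Step 1: phases.* For each $j\ge0$, cut the set $\{2^{-j-1}<\delta\le2^{-j}\}$ into a bounded number of intervals of length at most $c_02^{-j-1}$. We call them *phases* of generation $j$. For such a phase $P$, put

$$\kappa:=c_02^{-(j+1)(1-\gamma)},\qquad b_P:=2^{-j\gamma}.$$

Then $|P|/\kappa\le b_P$ and $\sum_Pb_P<\infty$. By Theorem 4,

$$V(z,3r,u-\min\{|P|,\kappa r\})\ge c_0V(z,r,u)\qquad(u\in P). \tag{15}$$

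In particular, (10) holds.

Consider the trials with $u_k\in P$. Let $L_P$ be the sum of the radii of the successful ones, and $R_P$ the largest of those radii. Let $h_P$ be the sum of the $h_k$ over all these trials. At most one success leaves $P$, and the others lower the level by at most $|P|$ in total. We claim that

$$\mathbb EL_P\le C\,\mathbb E(b_P+R_P+h_P). \tag{16}$$

Let $\sigma:=1/(3B)$, and take $M,\Lambda,C_1$ from Lemma 5. Put $p_k:=\int_{\{f<u_k\}}q_k\,d\mu$. By (4), this is the conditional probability of success up to an error $Ch_k/r_k$. For a small $\varepsilon>0$ to be chosen, call trial $k$ *balanced* if

$$V(x_k,\sigma r_k,u_k)\ge\varepsilon\, r_k^d\,p_k.$$

This event belongs to $\mathcal F_k$.

*Step 2: balanced trials.* By (3), (4) and (15), a balanced trial satisfies

$$\Pr\big(f(y_k)<u_k-\min\{|P|,\kappa\sigma r_k\}\mid\mathcal F_k\big)\ge c_0\varepsilon p_k/B-Ch_k/r_k.$$

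A success of this kind either leaves $P$ or lowers the level by more than $\kappa\sigma r_k$. The radii of such successes therefore sum to at most $R_P+b_P/\sigma$. Multiply the displayed inequality by $r_k$, sum over the balanced trials, and take expectations. The expected sum of the radii of all balanced successes is then at most $(C/\varepsilon)\,\mathbb E(b_P+R_P+h_P)$.

*Step 3: unbalanced trials.* Divide $Q(x_k,r_k)$ into $(2M)^N$ cubes of side $r_k/M$. Call such a cube *light* if its intersection with $\{f<u_k\}$ has measure at most $\Lambda\varepsilon r_k^dp_k$. The conditional probability of a success in a light cube is at most

$$(2M)^NB\Lambda\varepsilon\,p_k+Ch_k/r_k.$$

Any other unbalanced success satisfies

$$V(y_k,r_k/M,u_k)>\Lambda\, V(x_k,\sigma r_k,u_k). \tag{17}$$

Build a slow curve from the successes that start and end in $P$. For each of them, first move linearly from $x_k$ to $y_k$ in time $r_k$ at the level $u_k$. Then lower the level to $u_{k+1}$ at speed $\kappa/M$. The lowering takes a total time of at most $Mb_P$, and the successes that satisfy (17) give ascents.

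Let $L'_P$ be the sum of the radii of the successes that are balanced or land in a light cube. Lemma 5 gives

$$L_P\le R_P+C_1(L'_P+Mb_P+R_P).$$

The estimates above give

$$\mathbb EL'_P\le(2M)^NB\Lambda\varepsilon\,\mathbb EL_P+(C/\varepsilon)\,\mathbb E(b_P+R_P+h_P).$$

Choosing $\varepsilon$ so that $C_1(2M)^NB\Lambda\varepsilon\le1/2$ proves (16).

*Step 4: summation over the phases.* We have $\sum_PR_P=\int_0^1\#\{P:R_P>\rho\}\,d\rho$. Fix $\rho$, and number the trials with $r_k>\rho$ as $i=1,\dots,\nu(\rho)$. Put $s_i:=(\rho^d/i^2)^{1/\gamma}$.

The trials with $\delta(u_k)>s_i$ take place in phases whose generation satisfies $2^{-j}>s_{\nu(\rho)}$. There are at most $C(1+\log(1/\rho)+\log(1+\nu(\rho)))$ such phases.

Now suppose that the $i$th trial succeeds and that $|u_k-u^*|\le s_i$ for some $u^*\in\mathcal C$. There are three possibilities.

- $f(y_k)=u^*$. This happens at most once for each $u^*$.
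- $f(y_k)<u^*-s_i$. This also happens at most once for each $u^*$, because the levels and the $s_i$ decrease.
- $0<|f(y_k)-u^*|\le s_i$. By (3), (4) and Lemma 3(ii), this has conditional probability at most $C/i^2+Ch_k/r_k$.

Consequently,

$$\mathbb E\,\#\{P:R_P>\rho\}\le C\,\mathbb E\Big(1+\log\frac1\rho+\log(1+\nu(\rho))+\sum_{k:\,r_k>\rho}\frac{h_k}{r_k}\Big).$$

Integrating over $\rho$ and summing (16) over $P$ gives (14). ∎

**Corollary 7.** *Let $f$ be tame on a search space.*

*(i) Suppose that the trials are admissible. Almost surely on the event $\{H+\sum_kh_k<\infty\}$, the iterates have finite length and hence converge. The condition $H<\infty$ holds if $\sum_kr_k^p<\infty$ for some $p$. It also holds if $r_k\le\bar r_k$ for a nonincreasing sequence with $\sum_k\bar r_k/k<\infty$.*

*(ii) Let $\mathcal M\subset\mathbb R^d$ carry the Lebesgue measure, and let $y_k$ be Gaussian with mean $x_k$ and covariance $\sigma_k^2I$, where $\sigma_k$ depends on the past. For every $p>0$, the iterates have finite length almost surely on the event $\{\sum_k\sigma_k^p<\infty\}$.*

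*(iii) In (ii), suppose that $\sigma_k\le1$, that $\sigma_{k+1}\le\tau\sigma_k$ after a success, and that $\sigma_{k+1}\le\tau'\sigma_k$ after a failure, for constants $\tau$ and $\tau'<1$. Then $\mathbb E\sum_k\sigma_k<\infty$.*

*Proof.* (i) Stop the algorithm just before the trial that would make the partial value of $H+\sum h_k$ exceed a given integer, and apply Theorem 6. The two criteria follow from (5) and from the definition of $H$.

(ii) Rescale so that $\mathcal M$ has Euclidean diameter at most 1. A standard Gaussian vector is uniform in a ball of random radius $\chi$, where $\chi^2$ has the chi-squared law with $d+2$ degrees of freedom. Include in $\mathcal F_k$ the value $\chi_k$ and whether the step is longer than 1. If it is, the trial fails, and we put $r_k=0$. Otherwise the trial is uniform in the Euclidean ball of radius $r_k=\min(1,\sigma_k\chi_k)$. These trials are admissible with $h_k=0$. All moments of $\chi$ are finite, so $\sum\sigma_k^p<\infty$ implies $\sum r_k^p<\infty$ almost surely, and (i) applies.

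(iii) Over a finite horizon, let $S:=\sum\sigma_k$. The update rule gives $S\le C(1+\sum_{\rm successful}\sigma_k)$. For $0<t\le1$,

$$\mathbb E\sum_{\rm successful}\sigma_k\le\Pr(\chi<t)\,\mathbb ES+C_t\,\mathbb E\sum_{\rm successful}r_k.$$

Take $t$ small, and use (14), (5) with $p=1$, and Jensen's inequality. This gives $\mathbb ES\le C(1+\log(1+\mathbb ES))$, which bounds $\mathbb ES$ independently of the horizon. ∎

### 4.5 Sharpness

**Proposition 8.** *Let $\mathcal M=[-1,1]^2$ and $f(a,b)=|a|$, with $f(x_1)>0$. Let $y_k$ be uniform in $Q(x_k,r_k)$, where $(r_k)$ is a deterministic nonincreasing sequence in $(0,1]$. If $\sum_kr_k/k=\infty$, the iterates have infinite length almost surely.*

*Proof.* Let $u_k:=f(x_k)$, and let $S_k$ count the successes before trial $k$. Given a success, and up to sign, the new first coordinate is uniform on $(\max\{-u_k,u_k-r_k\},u_k)$. Hence $\Pr(u_{k+1}\le tu_k\mid\mathcal F_k,\text{success})\le4t$, and the conditional mean of $(u_k/u_{k+1})^{1/2}$ is at most 4. Thus $u_k^{-1/2}4^{-S_k}$ is a nonnegative supermartingale. Almost surely, $u_k\ge c\,16^{-S_k}$ for some random $c>0$.

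Trial $k$ succeeds with conditional probability at least $u_k/4$. By Lévy's conditional Borel–Cantelli lemma, $S_k\to\infty$ and $S_k\ge c\,k\,16^{-S_k}$ for large $k$. Therefore $S_k\ge c\log k$ for large $k$, and summation by parts gives $\sum_{\rm successful}r_k=\infty$.

Given a success, the second coordinate moves by at least $r_k/2$ with conditional probability at least $1/4$. A series of bounded nonnegative adapted variables diverges almost surely when the series of their conditional means does, and conversely. The length is therefore infinite. ∎

## 5 A Practical SMADS

Let $\mathcal M$ be a product of unit spheres, of total dimension $d$. As in Selvan et al. (2013), each factor is represented on its circumscribed cube. A choice $a$ of one face for each cube gives a chart $\psi_a:\mathbb R^d\to\mathcal M$, by radial projection of the affine hulls of these faces. Every point of $\mathcal M$ equals $\psi_a(z)$ for some $a$ and some $z\in[-1,1]^d$. To *round to the mesh of size $h$* is to scale each factor onto its cube and round its coordinates to multiples of $h$.

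Choose nondecreasing positive integers $m_\ell$ and nonincreasing powers of two $\bar h_\ell\le2^{-\ell-3}$ such that

$$\sum_\ell2^{-\ell}\log m_\ell<\infty,\qquad 2^\ell m_\ell\bar h_\ell\to0. \tag{18}$$

One choice is $m_\ell=\ell+1$ and $\bar h_\ell=4^{-\ell}/8$.

**Algorithm 2: SMADS with uniform polls**

1. Input: $x\in\mathcal M$. Set $\ell:=0$ and $L:=0$.
2. Repeat:
   - Write $x=\psi_a(z)$ with $z\in[-1,1]^d$, and set $\alpha:=2^{-\ell}$.
   - POLL STEP. Up to $m_\ell$ times, draw $\xi$ uniformly in $[-1,1]^d$ and round $\psi_a(z+\alpha\xi)$ to the mesh of size $\bar h_L$. Stop at the first point $y$ with $f(y)<f(x)$.
   - If such a point is found, set $x:=y$ and $\ell:=\max(\ell-1,0)$. Otherwise set $\ell:=\ell+1$.
   - Set $L:=\max(L,\ell)$.

In this section, $k$ counts iterations. Let $\pi_k$ be the fraction of $\xi\in[-1,1]^d$ for which the unrounded point $\psi_a(z_k+\alpha_k\xi)$ improves on $x_k$. A point is *Clarke stationary* if all Clarke directional derivatives of $f$ at that point are nonnegative in a chart.

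**Theorem 9.** *Let $f$ be tame, and assume (18). Almost surely, Algorithm 2 satisfies the following.*

*(i) $\sum_k\alpha_k<\infty$, and the iterates converge to a point $\hat x$.*

*(ii) $\pi_k\le C/m_{\ell_k}$ for infinitely many $k$.*

*(iii) If $m_\ell\to\infty$ and $f$ is Lipschitz near $\hat x$, then $\hat x$ is Clarke stationary.*

*Proof.* By Lemma 6 of Selvan et al. (2013), the rounded point is $\psi_a(z+\alpha\xi+e)$ with $\|e\|\le8\bar h_L\le\alpha$. The charts are smooth and bi-Lipschitz on $[-3,3]^d$. After shrinking $\mathcal M$ by a constant factor, each trial lies in $Q(x,\alpha)$, and the density of the unrounded point satisfies (3) with radius $\alpha$. Lemma 3(i), applied in the chart, gives (4) with mesh error $\bar h_L$. The successive trials thus form an admissible run of Algorithm 1.

(i) If $L$ stayed bounded, the iterates would lie in a finite set. There would be finitely many successes, and $\ell$ would tend to infinity. Hence $L\to\infty$.

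Start counting when $L$ first reaches a large value $L_0$, and let $S$ be the sum of the $\alpha_k$ over a fixed finite number of subsequent iterations. The update rule gives

$$S\le2+3\sum_{\rm successful}\alpha_k.$$

For $2^{-j-1}\le\rho<2^{-j}$, at most $m_j2^jS$ trials have a radius larger than $\rho$. By (18), $H\le C+\log(1+S)$. The mesh errors sum to at most $\omega S$, where $\omega:=\sup_{L\ge L_0}2^Lm_L\bar h_L$. Theorem 6 now gives

$$\mathbb ES\le C\big(1+\log(1+\mathbb ES)\big)+C\omega\,\mathbb ES.$$

Choose $L_0$ so that $C\omega\le1/2$. Then $\mathbb ES$ is bounded independently of the horizon, which proves (i).

(ii) Suppose that the conditional probability of a failed iteration is at most $1/3$ for all large $k$. By the strong law for martingales, failures then have upper frequency at most $1/3$. This is incompatible with $\ell_k\to\infty$, which follows from (i).

The failure probability therefore exceeds $1/3$ infinitely often. At those iterations, a single rounded trial succeeds with probability at most $(\log3)/m_{\ell_k}$. Rounding changes this probability by at most $C2^{\ell_k}\bar h_L\le C/m_{\ell_k}$.

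(iii) By (ii), $\pi_k\to0$ along a subsequence on which the chart is fixed. If $\hat x$ is not Clarke stationary, the Clarke derivative in that chart is negative on a nonempty open set of $\xi\in[-1,1]^d$. Each such $\xi$ is improving for all large $k$ in the subsequence. Fatou's lemma then contradicts $\pi_k\to0$. ∎

## 6 Application to the Range-based ICA Contrast

Let $X=[x^{(1)}\cdots x^{(n)}]$ be an $n\times n$ matrix with columns of unit Euclidean norm, where $n\ge2$. Thus $d=n(n-1)$. The range-based contrast is

$$f(X)=\sum_{j=1}^n\log R(x^{(j)})-\log|\det X|. \tag{19}$$

We consider two versions of $R$.

- In the *sample contrast*, $R(x)$ is the averaged quasi-range of the projected data (Selvan et al., 2013, eqs. (21)–(22)). We assume that the data do not lie in an affine hyperplane.
- In the *exact contrast*, $R(x)$ is the range of $x^\top As$, where $A$ is invertible and $s$ is the source vector. We assume that the convex hull of the support of $s$ is an axis-parallel box with nonempty interior. This includes independent, bounded, nonconstant sources, and it allows correlation.

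The matrix $X$ is *separating* if $A^\top X$ has exactly one nonzero entry in each row and column. Let $\Gamma$ be the diagonal matrix of the source ranges, and put $G:=\Gamma A^\top X$, with columns $g_j$. Up to an additive constant, the exact contrast equals

$$\phi(G):=\sum_j\log\|g_j\|_1-\log|\det G|.$$

Clarke stationarity alone does not imply separation. For instance, $\phi$ has zero gradient at $G=\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Such points can be excluded by taking larger polls.

**Theorem 10.** *Run Algorithm 2 on (19) from any nonsingular matrix, with parameters that satisfy (18).*

*(i) For either contrast, if $m_\ell\to\infty$, the whole sequence converges almost surely, with finite length, to a Clarke stationary point.*

*(ii) For the exact contrast, if $2^{-d\ell}m_\ell\to\infty$, the limit is almost surely a separating matrix.*

*Proof.* In both cases, $R$ is continuous, piecewise linear and positive on the unit sphere. Hence $e^f$ is semialgebraic, and $f$ is tame. The initial sublevel set is a compact set of nonsingular matrices, near which $f$ is Lipschitz. Claim (i) follows from Theorem 9.

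For (ii), suppose that the limit is not separating, and let $\hat G$ correspond to it. Being nonsingular, $\hat G$ has two nonzero entries in some row $i$. Choose a matrix $D\ne0$, supported on these two entries, with $\operatorname{tr}(\hat G^{-1}D)=0$.

For $G$ near $\hat G$ and small $t$, the determinant of $G+tD$ and the $\ell_1$ norms of its columns are affine in $t$. Therefore

$$\frac{d^2}{dt^2}\phi(G+tD)=\big(\operatorname{tr}((G+tD)^{-1}D)\big)^2-\sum_j\frac{D_{ij}^2}{\|g_j+tD_{\cdot j}\|_1^2}.$$

The right-hand side is continuous, and it is negative at $(\hat G,0)$. It follows that $\min_\pm\phi(G\pm tD)\le\phi(G)-ct^2$ for all $G$ near $\hat G$ and all small $t$.

The function $\phi$ is invariant under column scaling. For large $k$, there is thus a point within chart distance $\alpha_k/2$ of the iterate at which $f$ is lower by at least $c\alpha_k^2$. By the Lipschitz property, a cube of radius $c'\alpha_k^2$ around that point consists of improving points. Hence $\pi_k\ge c\,2^{-d\ell_k}$ for all large $k$. This contradicts Theorem 9(ii). ∎

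The choice $m_\ell=2^{(d+1)\ell}$, $\bar h_\ell=2^{-(d+3)\ell-3}$ satisfies the assumptions of (ii). These polls are exponentially large in $d$, so (ii) guarantees recovery but not efficiency.

## 7 Conclusion

For tame objectives on bounded search spaces, and for roughly uniform trial points, we have bounded the expected length of a simple-decrease search by a single functional of its radii. The bound holds for every adaptive step-size rule. The resulting condition for finite length is necessary for prescribed nonincreasing radii. The proof rests on a Łojasiewicz inequality for local volumes, which involves no derivatives and requires no continuity.

The bound yields a version of SMADS whose whole sequence converges almost surely on the range-based contrast. With sufficiently large polls and the exact contrast, this version recovers sources whose support has a box as its convex hull. Whether the iterates also converge under the original lower triangular poll directions is not settled here.

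## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 17(1):188–217, 2006.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44(4):884–888, 2000.

T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evol. Comput.*, 28(1):27–53, 2020.

D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

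C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

P. D. Khanh, B. S. Mordukhovich, and D. B. Tran. General derivative-free optimization methods under global and local Lipschitz continuity of gradients. arXiv:2311.16850, 2023.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48(3):769–783, 1998.

D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.*, 48(2):363–375, 2000.

D.-T. Pham and F. Vrins. Discriminacy of the minimum range approach to the simultaneous blind separation of bounded sources. In *Proc. 14th European Symposium on Artificial Neural Networks*, pages 377–382, 2006.

S. E. Selvan, P. B. Borckmans, A. Chattopadhyay, and P.-A. Absil. Spherical mesh adaptive direct search for separating quasi-uncorrelated sources by range-based independent component analysis. *Neural Comput.*, 25(9):2486–2522, 2013.

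G. Valette. Lipschitz triangulations. *Illinois J. Math.*, 49(3):953–979, 2005.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.

L. van den Dries and P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, pages 87–116, 2002.

F. Vrins, J. A. Lee, and M. Verleysen. A minimum-range approach to blind extraction of bounded sources. *IEEE Trans. Neural Netw.*, 18(3):809–822, 2007.
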